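# Convergence Analysis of Gauss-Type Proximal Point Methods for Non-smooth Generalized Equations: A Sharp Threshold under Metric Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $0\in q(x)+Q(x)$ in Banach spaces, where $q$ is $\nu$-Lipschitz and $Q$ has closed graph and is metrically regular with constant $\kappa$. The subproblems contain a fixed $\xi$-Lipschitz proximal term, with $\kappa\xi<1$, and return any step within a factor $\eta>1$ of the shortest length. We prove a semi-local convergence theorem for a method that chooses its next centre from a finite list. We then identify a constant $N_\infty$, depending only on the space and on $\nu,\xi,\eta$, with two properties. If $\kappa N_\infty<1$, suitable lists make every run converge locally and linearly. If $\kappa N_\infty>1$, no deterministic method that sees only the returned steps can guarantee progress within any given number of subproblems. The case of equality is left open. We compute the constant for Hilbert spaces, $\ell^p$ $(1\le p<\infty)$, $c_0$ and finite-dimensional spaces. The lists can be long, but in Hilbert space one point suffices when $\arcsin\kappa\nu+\arcsin\kappa\xi<\arcsin(1/\eta)$.

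## Keywords

Non-smooth generalized equation, Metric regularity, Gauss-type proximal point method, Point-based approximation, Semi-local convergence.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $q:U\subseteq X\to Y$ be continuous, and let $Q:X\rightrightarrows Y$ have closed graph. We consider Robinson's generalized equation [2]

$$0\in q(x)+Q(x).\tag{1}$$

When $q$ has no derivative, one replaces it near a centre $x$ by a model $A(x,\cdot)$. This may be a point-based approximation [3], or a model with a proximal term in the tradition of Martinet [4], such as

$$A(x,u)=q(x)+\xi(x-u)\qquad (Y=X).\tag{2}$$

For a fixed $\eta>1$, put

$$D(x)=\{d: 0\in A(x,x+d)+Q(x+d)\},$$
$$D_\eta(x)=\{d\in D(x):\|d\|\le\eta\operatorname{dist}(0,D(x))\}.$$

The Gauss-type proximal point algorithm of [1], for a fixed model, is the following.

**Algorithm 1** (G-PPA)

Step-1: Choose $x_0$ and put $k=0$.

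Step-2: Take any $d_k\in D_\eta(x_k)$. Stop if $d_k=0$.

Step-3: Put $x_{k+1}=x_k+d_k$, increase $k$ by one and go to Step-2.

We study an extension in which a rule assigns to each $d\neq0$ a finite set $\Lambda(d)\subset X$ of trial displacements.

**Algorithm 2** (G-PPA with search)

Step-1: Choose $x_0$, take any $d_0\in D_\eta(x_0)$ and put $k=0$.

Step-2: Stop if $d_k=0$.

Step-3: For each $h\in\Lambda(d_k)$ with $D_\eta(x_k+h)\ne\emptyset$, take any $d^h\in D_\eta(x_k+h)$.

Step-4: For an $h$ with smallest $\|d^h\|$, put $x_{k+1}=x_k+h$ and $d_{k+1}=d^h$.

Step-5: Increase $k$ by one and go to Step-2.

The rule $\Lambda(d)=\{d\}$ gives Algorithm 1, and $\Lambda(d)=\{\alpha d\}$ gives its relaxation.

Aragón Artacho, Dontchev and Geoffroy [5] obtained a linearly convergent proximal sequence under metric regularity when $\kappa\xi<1/2$; see also [6, Ch. 6]. Rashid, Wang and Li [7] used Gauss-type selection to control every sequence. Semi-local results for non-smooth problems appear in [8, 9, 10]. Theorem 1 of [1] gives linear convergence of Algorithm 1 under hypotheses that force $\kappa(\eta+5)(\nu+\xi)<1$. For the model (2), the standard contraction estimate for unit steps requires

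$$\kappa\big(\eta\nu+(\eta+1)\xi\big)<1.\tag{3}$$

Matsushita and Xu [11] studied relaxed steps for a sufficiently small regularity modulus. In Hilbert space, relaxation is known to enlarge the parameter range under cohypomonotonicity [12], weak Minty conditions [13] and semimonotonicity [14]. We assume no form of monotonicity.

We determine how far one can go beyond (3). Theorem 1 is a semi-local theorem for Algorithm 2, and it contains Theorem 1 of [1]. For the model (2) with $\kappa\xi<1$, it gives local linear convergence of every run, with a suitable rule, in the following ranges.

| Space $X$ | Condition | Subproblems per iteration |
|---|---|---|
| arbitrary | $\kappa N_\infty<1$ (Definition 3) | finitely many |
| Hilbert | $\arcsin\kappa\nu+\arcsin\kappa\xi<\arcsin(1/\eta)$ | one |
| $\ell^p$, $1\le p<\infty$ | $\kappa\Phi_p<1$, with $\Phi_p$ as in (4) | finitely many |
| $c_0$ | $\kappa(\eta\nu+\max\{1,\eta-1\}\xi)<1$ | finitely many |
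| dimension $n$ | $\kappa\nu<1$, for every $\eta>1$ | at most $C^n$ |

Here "finitely many" means a number that is determined by $d_k$ but need not be bounded in $k$.

Theorem 2 shows that, apart from the case of equality, no deterministic method that sees only the returned steps can improve the first condition. The other rows are its explicit forms, the Hilbert row in infinite dimension. Theorem 3 shows that in Euclidean space, for $\nu>0$, a cost exponential in the dimension is unavoidable strictly beyond the Hilbert threshold.

Several ideas come from elsewhere. Lemma 1 is a Lyusternik–Graves theorem with its usual variational proof [15]. The averaging in Lemma 4 resembles Blackwell's approachability argument [16]. Trial lists are familiar from pattern search [17], and the lower bounds use resisting oracles [18]. An arcsine inequality of the same form occurs in robust control [19].

## 2. Notations and Preliminaries

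All spaces are real and nonzero; complex spaces are regarded as real ones. The closed ball with centre $x$ and radius $r$ is $\mathbb B_r(x)$. We fix $\eta>1$, $\kappa>0$ and $\nu,\xi\ge0$, and write

$$\sigma=\kappa\nu,\qquad\tau=\kappa\xi .$$

**Definition 1: Regular Mapping.** Let $\Omega\subseteq X\times Y$ be closed. A mapping $R:X\rightrightarrows Y$ is *$\kappa$-regular on $\Omega$* if $\operatorname{gph}R\cap\Omega$ is closed and

$$\limsup_{y'\to y}\frac{\operatorname{dist}(u,R^{-1}(y'))}{\|y'-y\|}\le\kappa\quad\text{for all }(u,y)\in\operatorname{gph}R\cap\operatorname{int}\Omega .$$

The inequality holds if $R$ is *metrically regular* on $\Omega$ with constant $\kappa$, that is, if $\operatorname{dist}(u,R^{-1}(y))\le\kappa\operatorname{dist}(y,R(u))$ on $\Omega$.

**Definition 2: Proximal Approximation.** Let $V\subseteq U$ be a closed ball, $c\ge0$ and $\lambda\ge\xi$. Suppose that $q=q_0+q_1$ on $V$ with $q_1$ being $\nu$-Lipschitz, and that $g:V-V\to Y$ is $\xi$-Lipschitz with $g(0)=0$. We call $A:U\times U\to Y$ a *proximal approximation* of $q$ on $V$ if, for all $x,u\in V$:

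a) the error $\Gamma(x,u)=A(x,u)-q_0(u)-q_1(x)-g(u-x)$ satisfies $\|\Gamma(x,u)\|\le\frac c2\|u-x\|^2$;

b) $A(x,\cdot)-q_0$ is $\lambda$-Lipschitz on $V$.

The model (2) corresponds to $q_0=0$, $c=0$ and $\lambda=\xi$. The implicit model $q(u)+\xi(u-x)$ corresponds to $q_1=0$. Point-based approximations correspond to $q_1=g=0$, as shown in Corollary 2. The definition has to be wider than that of [1], because (2) satisfies $\|q(u)-A(x,u)\|\le\frac c2\|u-x\|^2$ only if $q'=-\xi I$.

**Lemma 1:** Let $R$ be $\kappa$-regular on $\mathbb B_a(u_0)\times\mathbb B_b(y_0)$, with $y_0\in R(u_0)$. Let $F:\mathbb B_a(u_0)\to Y$ be $\lambda$-Lipschitz with $\kappa\lambda<1$, and put $\beta=\|F(u_0)-y_0\|/(1-\kappa\lambda)$. If $\kappa\beta<a$ and $\beta<b$, then for each $\varepsilon>0$ there is $u\in\mathbb B_a(u_0)$ with

$$F(u)\in R(u),\qquad \|u-u_0\|\le\kappa\beta+\varepsilon .$$

**Proof:** Choose $\kappa'>\kappa$ and $0<\mu<1-\kappa'\lambda$ so that $\beta'=\|F(u_0)-y_0\|/\mu$ satisfies $\kappa'\beta'<\min\{a,\kappa\beta+\varepsilon\}$ and $\beta'<b$. The part of the graph in the given box is complete in the metric $\max\{\|u-u'\|/\kappa',\|y-y'\|\}$.

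Apply Ekeland's principle [20] there to $f(u,y)=\|F(u)-y\|$. It gives a point $(u,y)$, at distance at most $\beta'$ from $(u_0,y_0)$, that minimizes $f$ plus $\mu$ times the distance to $(u,y)$. This point is interior to the box.

Suppose that $m=f(u,y)>0$. For small $t>0$ put $y_t=y+t(F(u)-y)$, and take $u_t\in R^{-1}(y_t)$ with $\|u_t-u\|\le\kappa'tm$. Then $(u_t,y_t)$ is at distance $tm$ from $(u,y)$, while

$$f(u_t,y_t)\le(1-t)m+\lambda\kappa'tm<m-\mu tm .$$

This contradicts minimality. Hence $F(u)=y\in R(u)$. ∎

**Definition 3: Threshold Constants.** For a unit vector $d$, consider the convex cone

$$C(d)=\{w:\|w-\mu d\|\le\mu/\eta\text{ for some }\mu\ge0\}.$$

For a subspace $E$ containing $d$, put

$$\pi(z)=\inf\{\nu\|h\|+\xi\|w\|:z=h-w,\ h\in E,\ w\in C(d)\},\qquad N(d,E)=\sup_{\|z\|=1}\pi(z).$$

For $n\in\{1,2,\dots,\infty\}$, define

$$N_n=\sup_{\|d\|=1}\ \inf\{N(d,E):d\in E,\ E\text{ finite-dimensional},\ \dim E\le n\}.$$

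To evaluate these constants, let $|\cdot|_p$ be the $p$-norm of $\mathbb R^2$ and $p'$ the conjugate exponent. Define $m>0$, $B$ and $\Phi_p$ by

$$|(1,m)|_{p'}=\eta,\qquad B=\nu m+\xi|(m,1)|_p,\qquad\Phi_p=|(\nu,B)|_{p'}.\tag{4}$$

In particular, $\Phi_1=\eta\nu+(\eta+1)\xi$ and $\Phi_\infty=\eta\nu+\max\{1,\eta-1\}\xi$.

**Lemma 2:**

(i) We have $\nu\le N_\infty\le\dots\le N_2\le N_1\le\eta\nu+(\eta+1)\xi$. If $X$ is finite-dimensional and $n\ge\dim X$, then $N_n=\nu$.

(ii) If $X=\ell^p$ with $1\le p<\infty$, or $X=c_0$ with $p=\infty$, then $N_\infty=\Phi_p$.

(iii) If $X$ is a Hilbert space, then $N_n=\Phi_2$ for $n<\dim X$, and $N_\infty=\Phi_2$ if $X$ is infinite-dimensional. For $\sigma,\tau<1$,

$$\kappa\Phi_2<1\iff\arcsin\sigma+\arcsin\tau<\arcsin(1/\eta).\tag{5}$$

**Proof:** For the upper bound in (i), take $h=\eta d$ and $w=\eta d-z$. A norming functional of $d$ is nonnegative on $C(d)$, so $d=h-w$ forces $\|h\|\ge1$. Thus $N(d,E)\ge\nu$. When $E=X$, the choice $w=0$ gives equality.

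*Upper bounds in (ii) and (iii).* In $(\mathbb R^2,|\cdot|_p)$, the distance from $(1,0)$ to the line $\mathbb R(m,1)$ is $1/|(1,-m)|_{p'}=1/\eta<1$. It is therefore attained at a positive multiple of $(m,1)$. Hence $|(m-\mu,1)|_p=\mu/\eta$ for some $\mu>0$.

Suppose that $X=E\oplus_pE'$ with $d\in E$. Write $z=z_1+z_2$ accordingly, and put

$$t=\|z_2\|,\qquad h=z_1+mtd,\qquad w=mtd-z_2 .$$

Then $\|w-\mu td\|=\mu t/\eta$, so $w\in C(d)$. Also $\nu\|h\|+\xi\|w\|\le\nu\|z_1\|+Bt\le\Phi_p\|z\|$.

This applies in Hilbert space with $E=\mathbb Rd$, and in the sequence spaces when $d$ has finite support. For a general $d$ and $\eta'>\eta$, take a finitely supported unit vector $d'$ with $\|d-d'\|\le1/\eta-1/\eta'$. The cone defined by $d'$ and $\eta'$ lies in $C(d)$. Add $d$ to the subspace used for $d'$, and let $\eta'\downarrow\eta$.

*Lower bounds.* In the sequence spaces take $d=e_1$. Given a finite-dimensional $E$ and $\varepsilon>0$, take $e=e_j$ with $j>1$ so large that its coordinate functional satisfies $|e^*(h)|\le\varepsilon\|h\|$ on $E$. In Hilbert space take a unit vector $e\perp E$. Let $d^*$ be the coordinate functional of $d$.

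Choose $t_1,t_2\ge0$ with $|(t_1,t_2)|_p=1$ and $\nu t_1+Bt_2=\Phi_p$. Suppose that $t_1d-t_2e=h-w$ with $h\in E$ and $w\in C(d)$. Then $t:=|e^*(w)|\ge t_2-\varepsilon\|h\|$. The functionals $d^*\pm me^*$ have norm $\eta$ and equal $1$ at $d$, so they are nonnegative on $C(d)$. Hence

$$d^*(w)\ge mt,\qquad\|w\|\ge|(m,1)|_p\,t,\qquad\|h\|\ge t_1+mt .$$

Put $T=\nu\|h\|+\xi\|w\|$. Since $B\le(m+1)(\nu+\xi)$ and $(\nu+\xi)\|h\|\le T+\xi$, we get

$$T\ge\nu t_1+Bt\ge\Phi_p-\varepsilon(m+1)(T+\xi).$$

Letting $\varepsilon\to0$ gives $N(d,E)\ge\Phi_p$.

Finally, $\kappa\Phi_2<1$ means $\sigma\sqrt{\eta^2-1}+\tau\eta<\sqrt{1-\sigma^2}$. This is the inequality $\tau<\sin(\arcsin(1/\eta)-\arcsin\sigma)$, which gives (5). ∎

**Definition 4: Admissible Set and Search Rule.** Let $d\ne0$ and $0\le\theta<1$. A convex set $H\subseteq X$ is *$\theta$-admissible for $d$* if, for every unit vector $z$, there are $h\in H$ and $w\in\mathbb B_{\theta\|d\|}(d)$ with

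$$h-w=\|h-w\|\,z,\qquad\sigma\|h\|+\tau\|w\|\le\|h-w\|.\tag{6}$$

Let $\Delta\ge0$ and $K\ge1$. A rule $\Lambda$ has *type $(\theta,\Delta,K)$* if each $d\neq0$ has a $\theta$-admissible set $H$ such that $H\cup\Lambda(d)\subseteq\mathbb B_{K\|d\|}(0)$ and every point of $H$ is within $\Delta\|d\|$ of $\Lambda(d)$.

**Lemma 3:** Let $\tau<1$ and $d\neq0$.

(i) If $\theta=(\sigma+\tau)/(1-\tau)<1$, then $\{d\}$ is $\theta$-admissible.

(ii) Let $X$ be a Hilbert space, and let $\sigma=\sin\varphi_1$ and $\tau=\sin\varphi_2$, where $\varphi_1,\varphi_2\ge0$ and $\varphi_1+\varphi_2<\pi/2$. Then $\{\alpha d\}$ is $\theta$-admissible for

$$\theta=\sin(\varphi_1+\varphi_2),\qquad\alpha=\cos(\varphi_1+\varphi_2)\frac{\cos\varphi_2}{\cos\varphi_1}\in(0,1].\tag{7}$$

(iii) Let $\nu+\xi>0$ and $\kappa N_n<\omega<1$. Put

$$K=1+\frac2{1-\omega},\qquad\theta=\frac{2}{2\eta+(1-\omega)(\eta-1)}<\frac1\eta .$$

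Then $E\cap\mathbb B_{K\|d\|}(0)$ is $\theta$-admissible for some finite-dimensional subspace $E$ with $\dim E\le n$.

**Proof:** By scaling we may assume $\|d\|=1$. For (i), take $w=d-\theta z$ and use $\sigma+\tau(1+\theta)=\theta$.

(ii) Put $\alpha'=\cos(\varphi_1+\varphi_2)\cos\varphi_1/\cos\varphi_2$. Then

$$\alpha\alpha'=1-\theta^2,\qquad1-\alpha=\frac{\theta\sin\varphi_2}{\cos\varphi_1},\qquad1-\alpha'=\frac{\theta\sin\varphi_1}{\cos\varphi_2}.$$

The Cauchy–Schwarz inequality gives $(\sigma\|h\|+\tau\|w\|)^2\le(1-\alpha')\|h\|^2+(1-\alpha)\|w\|^2$. For $h=\alpha d$ and any $w$, it follows that

$$\|h-w\|^2-(\sigma\|h\|+\tau\|w\|)^2\ge\alpha\big(\|w-d\|^2-\theta^2\big).$$

Taking $w=h$ shows that $h\in\mathbb B_\theta(d)$. So the ray $\{h-tz:t\ge0\}$ contains a point $w$ with $\|w-d\|=\theta$, and this point satisfies (6).

(iii) Lemma 2(i) gives $\sigma<1$. Choose $E\ni d$ as in the definition of $N_n$ with $\kappa N(d,E)<\omega$. Each unit vector $z$ can be written as $h-w$, where

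$$h\in E,\qquad\|w-\mu d\|\le\mu/\eta,\qquad\sigma\|h\|+\tau\|w\|\le\omega .$$

Since $\|h\|$ and $\|w\|$ differ by at most $1$, both are at most $2/(\sigma+\tau)$. Consequently $\mu\le2\eta/((\eta-1)(\sigma+\tau))$. Put

$$\mu_0=\frac{1-\omega}{\sigma+\tau},\qquad h'=\frac{h+\mu_0d}{\mu+\mu_0}\in E,\qquad w'=\frac{w+\mu_0d}{\mu+\mu_0}.$$

Then $h'-w'=z/(\mu+\mu_0)$ and $\sigma\|h'\|+\tau\|w'\|\le1/(\mu+\mu_0)$, which is (6). Moreover, $\|h'\|\le K$ and $\|w'-d\|\le\mu/(\eta(\mu+\mu_0))\le\theta$. ∎

## 3. Convergence Analysis of the G-PPA with Search

In Lemma 4 and Theorem 1 we make the following standing assumptions.

- $A$ is a proximal approximation of $q$ on $\mathbb B_a(x_0)$, and $\kappa\lambda<1$.
- $R=q_0+Q$ is $\kappa$-regular on $\Omega=\mathbb B_a(x_0)\times\mathbb B_b(-q_1(x_0))$.
- $\Lambda$ is a rule of type $(\theta,\Delta,K)$.

For $s>0$ define

$$L=\frac{\kappa}{1-\kappa\lambda},\qquad\rho=\theta+\big(1+L(\nu+\xi)\big)\Delta,\qquad\beta=\frac{(\nu+\xi)\Delta s+cs^2}{1-\kappa\lambda}.$$

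We shall require

$$\gamma:=\eta(\rho+Lcs)<1,\qquad a\ge r+s,\qquad b>\nu r+\xi s+2\beta,\qquad\text{where } r=\frac{Ks}{1-\gamma}.\tag{8}$$

The main step is the next lemma. Its proof moves the centre and the step together in small increments, always in the direction that cancels the current defect.

**Lemma 4:** Assume (8). Let $d\in D(x)$ with $0<t=\|d\|\le s$ and $\mathbb B_{Kt}(x)\subseteq\mathbb B_r(x_0)$. Then

$$\min_{h\in\Lambda(d)}\operatorname{dist}(0,D(x+h))\le\rho t+Lct^2 .$$

**Proof:** Let $H$ be the admissible set associated with $d$, put $M=(K+2)t$, and let $n$ be a large integer. We shall choose $h^i\in H$ and $w^i\in\mathbb B_{\theta t}(d)$ for $i=1,\dots,n$. Write

$$h_j=\frac1n\sum_{i\le j}h^i,\qquad w_j=\frac1n\sum_{i\le j}w^i,\qquad y_j=-\Gamma(x,x+d)-q_1(x+h_j)-g(d-w_j).$$

Along with them we construct $u_j\in R^{-1}(y_j)$ whose defects $z_j=u_j-(x+h_j+d-w_j)$ satisfy

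$$\|z_j\|\le\frac{2M}n+\frac j{n^2}.\tag{9}$$

We first check that such points stay inside $\Omega$. For any choices, $x+h_j\in\mathbb B_r(x_0)$ and $\|d-w_j\|\le t$. Therefore

$$\|y_j+q_1(x_0)\|\le\nu r+\xi s+\beta<b-\beta .$$

The point $x+h_j+d-w_j$ is a convex combination of $x+d$ and the points $x+h^i+(d-w^i)$, so it lies in $\mathbb B_{r+\theta s}(x_0)$. Also $\theta s+\kappa\beta\le(\rho+Lcs)s<s$. Hence there is $\beta'>\beta$, independent of $n$ and $j$, such that for large $n$ the bound (9) implies

$$\mathbb B_{\kappa\beta'}(u_j)\times\mathbb B_{\beta'}(y_j)\subseteq\Omega.\tag{10}$$

Start with $u_0=x+d$. Then $z_0=0$, and $y_0=q_0(u_0)-A(x,u_0)\in R(u_0)$ because $d\in D(x)$.

Given $u_j$, take $h^{j+1},w^{j+1}$ from (6) for the direction $z_j/\|z_j\|$, or for any direction if $z_j=0$. Put $v=h^{j+1}-w^{j+1}$. Then $\|v\|\le M$ and

$$\kappa\|y_{j+1}-y_j\|\le\frac{\sigma\|h^{j+1}\|+\tau\|w^{j+1}\|}n\le\frac{\|v\|}n .$$

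For large $n$, Lemma 1 applies on the box (10) to the constant function $y_{j+1}$. It gives $u_{j+1}\in R^{-1}(y_{j+1})$ with $\|u_{j+1}-u_j\|\le\|v\|/n+n^{-2}$.

Now $z_{j+1}=z_j-v/n+(u_{j+1}-u_j)$, and $z_j$ and $v$ lie on a common ray. Thus

$$\|z_{j+1}\|\le\Big|\|z_j\|-\frac{\|v\|}n\Big|+\frac{\|v\|}n+\frac1{n^2}\le\max\Big\{\|z_j\|,\frac{2M}n\Big\}+\frac1{n^2}.$$

This proves (9) for $j+1$ and completes the construction.

At $j=n$, convexity gives $h_n\in H$ and $\|d-w_n\|\le\theta t$. Choose $h\in\Lambda(d)$ with $\|h-h_n\|\le\Delta t$, and put $x'=x+h$. Then

$$\|(u_n-x')-(d-w_n)\|\le\Delta t+\|z_n\|,\qquad\|u_n-x'\|\le(\theta+\Delta)t+\|z_n\|.$$

The last quantity is at most $t$ for large $n$, since $\theta+\Delta\le\rho<1$. The $\lambda$-Lipschitz function $F=q_0-A(x',\cdot)$ has the value $F(u_n)=-q_1(x')-g(u_n-x')-\Gamma(x',u_n)$. Hence

$$\|F(u_n)-y_n\|\le(\nu+\xi)\Delta t+ct^2+\xi\|z_n\|.$$

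For large $n$, Lemma 1 applies to $F$ on the box (10). It gives $u'$ with $F(u')\in R(u')$, that is, $u'-x'\in D(x')$, and

$$\|u'-x'\|\le(\theta+\Delta)t+L\big((\nu+\xi)\Delta t+ct^2\big)+O(1/n).$$

Letting $n\to\infty$ proves the lemma. ∎

**Theorem 1:** Under the standing assumptions, let $s>0$ satisfy (8) and

$$\eta\operatorname{dist}(0,D(x_0))\le s.\tag{11}$$

Then Algorithm 2 is well defined. Every run stops at, or converges to, a solution $x^*\in\mathbb B_r(x_0)$ of (1), and

$$\|d_{k+1}\|\le\eta\big(\rho+Lc\|d_k\|\big)\|d_k\|,\qquad\|x_k-x^*\|\le r\gamma^k.\tag{12}$$

If $\rho=0$, then $\|x_k-x^*\|\le r\gamma^{2^k-1}$.

**Proof:** We begin with a closedness observation. Suppose that $x^i\to x\in\mathbb B_r(x_0)$, that $d^i\in D(x^i)$, and that $d^i\to0$. The points

$$\big(x^i+d^i,\ q_0(x^i+d^i)-A(x^i,x^i+d^i)\big)\in\operatorname{gph}R$$

converge to $(x,-q_1(x))\in\operatorname{int}\Omega$. Hence $-q_1(x)\in R(x)$. This means that $x$ solves (1), or equivalently that $0\in D(x)$.

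It follows that $D_\eta(x)\neq\emptyset$ whenever $x\in\mathbb B_r(x_0)$ and $D(x)\ne\emptyset$. Indeed, the observation covers the case $\operatorname{dist}(0,D(x))=0$, and $\eta>1$ covers the other case. In particular $d_0$ exists, and $\|d_0\|\le s$.

Suppose inductively that

$$\|d_k\|\le s\gamma^k,\qquad\|x_k-x_0\|\le r(1-\gamma^k).$$

If $d_k=0$, then $x_k$ is a solution. Otherwise $K\|d_k\|\le r(1-\gamma)\gamma^k$, so $\mathbb B_{K\|d_k\|}(x_k)$ lies within $r(1-\gamma^{k+1})$ of $x_0$. By Lemma 4, Step-3 returns at least one step, and the shortest returned step satisfies the first inequality in (12). This completes the induction.

Since $\|x_{k+1}-x_k\|\le Ks\gamma^k$, an infinite run converges to some $x^*$ with $\|x_k-x^*\|\le r\gamma^k$. By the opening observation, $x^*$ solves (1). If $\rho=0$, then (12) gives $\|d_k\|\le s\gamma^{2^k-1}$, and summation proves the last assertion. ∎

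**Corollary 1:** Let $\bar x$ solve (1), and let $A$ be a proximal approximation of $q$ on a ball about $\bar x$, with $\kappa\lambda<1$. Let $q_0+Q$ be $\kappa$-regular on a closed neighbourhood of $(\bar x,-q_1(\bar x))$. Suppose that

$$\kappa N_n<1\quad\text{for some }n\in\{1,2,\dots,\infty\}.$$

Then there is a rule $\Lambda$, depending only on $X,\kappa,\lambda,\nu,\xi,\eta$, for which Theorem 1 applies to every $x_0$ near $\bar x$. For finite $n$, the lists have at most $C^n$ points, where $C$ depends only on $\kappa,\lambda,\nu,\xi,\eta$ and $N_n$.

If $X$ is a Hilbert space and the inequalities in (5) hold, one may take $\Lambda(d)=\{\alpha d\}$ with $\alpha$ from (7). In that case $\rho=\sin(\arcsin\kappa\nu+\arcsin\kappa\xi)$.

**Proof:** If $\nu=\xi=0$, take $\Lambda(d)=\{d\}$. Otherwise take $\theta,K,E$ from Lemma 3(iii), and choose $\Delta>0$ so small that $\eta\rho<1$. Let $\Lambda(d)$ be a maximal $\Delta\|d\|$-separated subset of $E\cap\mathbb B_{K\|d\|}(0)$. By comparison of volumes, it has at most $(1+2K/\Delta)^{\dim E}$ points. For the last assertion, use Lemma 3(ii) with $\Delta=0$ and $K=1$.

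Fix $a,b>0$ so that the standing assumptions hold for all $x_0$ near $\bar x$, and then fix $s$ small enough for (8). Apply Lemma 1 at $(\bar x,-q_1(\bar x))$ to $F=q_0-A(x_0,\cdot)$. With $t=\|x_0-\bar x\|$ small, it gives

$$\operatorname{dist}(0,D(x_0))\le t+L\big((\nu+\xi)t+\tfrac c2t^2\big).$$

So (11) holds for $x_0$ near $\bar x$. ∎

We next recover Theorem 1 of [1].

**Corollary 2:** Let $c>0$ and $0\le\xi_0\le c$. Suppose that on $\mathbb B_{r_{\bar x}}(\bar x)$ we have $\|q(u)-A(x,u)\|\le\frac c2\|u-x\|^2$, and that each $A(x,\cdot)-A(x',\cdot)$ is $2\xi_0$-Lipschitz there. Let $P=A(\bar x,\cdot)+Q$ be metrically regular on $\mathbb B_{r_{\bar x}}(\bar x)\times\mathbb B_{r_{\bar y}}(\bar y)$ with constant $\kappa_0$, where $\bar y\in P(\bar x)$. Assume

$$\kappa_0\big(c(\eta+5)+3\xi_0\big)\le1,\qquad0<\delta\le\min\Big\{1,\frac{r_{\bar x}}2,\frac{r_{\bar y}}{7c}\Big\},\qquad\|\bar y\|<\frac{c\delta^2}2 .$$

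Then, for $x_0$ near $\bar x$, Algorithm 1 is well defined, and every run stops at or converges R-quadratically to a solution of (1).

In the notation of [1], $\kappa_0=\kappa/(1-\kappa(1+\nu))$ and $\xi_0=\xi$, and the first inequality is condition (b) there. The limit condition (33) and the conditions on $\bar r$ in [1] are not needed.

**Proof:** Since $A(v,v)=q(v)$, the function $F_x=q-A(x,\cdot)$ satisfies

$$\|F_x(u)-F_x(v)\|\le\|q(u)-A(v,u)\|+2\xi_0\|u-v\|\le\tfrac c2\|u-v\|^2+2\xi_0\|u-v\|.$$

Subdividing the segment $[u,v]$ shows that $F_x$ is $2\xi_0$-Lipschitz. So Definition 2 holds with $q_0=q$, $q_1=g=0$, $\nu=\xi=0$ and $\lambda=2\xi_0$. The rule $\{d\}$ has type $(0,0,1)$, so $\rho=0$.

Put $\kappa=\kappa_0/(1-\kappa_0\lambda)$. The hypotheses give $\kappa c\le1/6$, $\kappa\lambda\le1/3$ and $Lc\le1/(\eta+4)$.

Let $\|x_0-\bar x\|\le\delta/4$, $a=3\delta/2$ and $b=2c\delta$. If $(u,y)\in\operatorname{gph}R\cap\Omega$, then $y-F_{\bar x}(u)\in P(u)$, and

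$$\|u-\bar x\|\le\tfrac74\delta<r_{\bar x},\qquad\|y-F_{\bar x}(u)-\bar y\|\le\big(2+\tfrac72+\tfrac12\big)c\delta<r_{\bar y}.$$

Lemma 1, applied at this point to $P$ and $y'-F_{\bar x}$ with $y'$ near $y$, shows that $R=q+Q$ is $\kappa$-regular on $\Omega$.

Take $s=\eta Lc\delta^2/2\le\delta/2$. Then $\gamma\le1/2$, $r\le\delta$ and $2\beta\le3c\delta/4$, so (8) holds. Finally, apply Lemma 1 to $R$ and $F_{x_0}$ on $\mathbb B_\delta(\bar x)\times\mathbb B_{c\delta}(\bar y)\subseteq\Omega$. For $x_0$ near $\bar x$ it gives

$$\operatorname{dist}(0,D(x_0))\le\|x_0-\bar x\|+L\big(\|\bar y\|+\tfrac c2\|x_0-\bar x\|^2\big)<s/\eta .$$

Theorem 1 now applies. ∎

We turn to the sharpness of Corollary 1. From now on $Y=X$ and $\sigma,\tau<1$.

A *test problem* consists of a $\nu$-Lipschitz map $q:X\to X$, a mapping $Q$ with closed graph that is metrically regular on $X\times X$ with constant $\kappa$, and the model (2). Its solution set is denoted by $S$.

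A *step-based method* starts at $x_0=0$. At each centre $x_j$ it receives some element of $D_\eta(x_j)$, and it chooses the next centre as an arbitrary deterministic function of the answers received so far. Every trial point counts as a centre. The method may know $X$ and all the constants, but has no other access to $q$ or $Q$.

**Theorem 2:** Let $\varepsilon>0$.

(i) Let $n$ be finite and $\kappa N_{n+1}>1$. For every step-based method, there is a test problem with affine data on which the same vector is a valid answer at $x_0,\dots,x_n$, and

$$0<\operatorname{dist}(x_0,S)=\operatorname{dist}(x_1,S)=\dots=\operatorname{dist}(x_n,S)\le\varepsilon.\tag{13}$$

(ii) If $\kappa N_\infty>1$, this holds for every $n$, with an answer vector that depends neither on $n$ nor on the method.

(iii) If $\kappa N_1>1$, one test problem gives (13) for all $n$ and all methods whose centres stay in the linear span of the answers. This includes all relaxed and inertial variants of Algorithm 1.

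**Proof:** Consider a unit vector $d$ and a subspace $E\ni d$ with $\kappa N(d,E)>1$. We construct a problem on which no progress is possible within $E$.

The function $\pi$ of Definition 3 is sublinear and continuous. By the Hahn–Banach theorem there is $\psi\in X^*$ with $\psi\le\kappa\pi$ and $\|\psi\|>1$. Thus

$$|\psi(h)|\le\sigma\|h\|\quad(h\in E),\qquad-\psi(w)\le\tau\|w\|\quad(w\in C(d)).$$

Extend $-\psi|_E$ to $\psi_1\in X^*$ with $\|\psi_1\|\le\sigma$. Let $\psi_2$ be a linear minorant of the sublinear function

$$x\mapsto\inf_{w\in C(d)}\big(\tau\|x+w\|+\psi(w)\big),$$

whose values lie between $-\tau\|x\|$ and $\tau\|x\|$. Then $\|\psi_2\|\le\tau$ and $\psi+\psi_2\ge0$ on $C(d)$. By adding to $\psi_2$ a nonnegative multiple of a norming functional of $d$, we keep the second property and arrange $\|\psi_2\|=\tau\|\psi\|$.

Put $\chi=\psi+\psi_1$ and $\phi=\psi+\psi_2$. Since $\phi\ne0$ and $\phi\ge0$ on $\mathbb B_{1/\eta}(d)$, we have

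$$\chi|_E=0,\qquad\|\chi\|\ge(1-\sigma)\|\psi\|,\qquad0<\|\phi\|/\eta\le\phi(d)\le2\|\psi\|.\tag{14}$$

Choose $\zeta\in X^*$ with $\|\zeta\|=\kappa\|\psi\|$ and $\psi_2=-\xi\zeta$; if $\xi=0$, any functional of this norm will do. As $\|\zeta\|>\kappa$, there is $v$ with $\zeta(v)=1$ and $\|v\|\le1/\kappa$. With $\delta=\varepsilon(1-\sigma)/2$, define

$$q(x)=\psi_1(x)v,\qquad Q(u)=\{y:\psi(u)-\zeta(y)=\delta\phi(d)\}.$$

The map $q$ is $\nu$-Lipschitz. The formula for the distance to a hyperplane shows that $Q$ is metrically regular with constant $\|\zeta\|/\|\psi\|=\kappa$. Substitution gives

$$D(x)=\{d':\chi(x)+\phi(d')=\delta\phi(d)\},\qquad S=\{x:\chi(x)=\delta\phi(d)\}.$$

By (14), every $x\in E$ satisfies $\delta d\in D_\eta(x)$ and $\operatorname{dist}(x,S)=\delta\phi(d)/\|\chi\|\in(0,\varepsilon]$.

For (i), choose $d$ such that $\kappa N(d,E)>1$ for every $E\ni d$ of dimension at most $n+1$. Feed the method the constant answer $\delta d$, record its centres, and apply the construction to $E=\operatorname{span}\{d,x_1,\dots,x_n\}$. For (ii), one $d$ serves for all finite-dimensional $E$. For (iii), take $E=\mathbb Rd$. ∎

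In Euclidean $\mathbb R^n$, Corollary 1 uses one subproblem per iteration when $\kappa\Phi_2<1$. Otherwise it uses at most $C^n$, with $C$ independent of $n$. The next theorem shows that this jump in cost is necessary.

**Theorem 3:** Suppose that $\nu>0$ and $\kappa\Phi_2>1$. There is $c_*>0$, depending only on $\kappa,\nu,\xi,\eta$, with the following property. For every $n\ge2$, every $\delta>0$ and every step-based method in Euclidean $\mathbb R^n$, there are a test problem and valid answers, the first of norm $\delta$, such that

$$\operatorname{dist}(0,D(x_j))\ge\operatorname{dist}(0,D(x_0))>0\qquad\text{for all }j<\tfrac12\exp(c_*(n-1)).$$

**Proof:** Choose $\eta'\in(1,\eta)$ and $\nu'\in(0,\nu)$ for which $\kappa\Phi_2>1$ still holds. With these parameters, carry out the preceding construction in a Euclidean plane with orthonormal basis $d,e$, taking $E=\mathbb Rd$. Then $\chi$ is a multiple of $\langle e,\cdot\rangle$.

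Embed the plane in $\mathbb R^n$, with $d$ fixed and the unit vector $e\perp d$ still to be chosen. Extend the functionals by orthogonal projection. Fix $0<\varepsilon_1<\varepsilon_0$, independently of $n$, such that

$$\nu'+\frac{\varepsilon_0\phi(d)}\kappa\le\nu,\qquad\frac{\varepsilon_0+\varepsilon_1}{\varepsilon_0-\varepsilon_1}\le\frac\eta{\eta'},\qquad t:=\frac{\varepsilon_1\phi(d)}{\|\chi\|}\le\frac12 .$$

The data

$$q(x)=\big(\psi_1(x)-\varepsilon_0\phi(d)\|x\|\big)v,\qquad Q(u)=\{y:\psi(u)-\zeta(y)\ge\delta\phi(d)\}$$

form a test problem, and

$$D(x)=\{d':\phi(d')\ge\phi(d)(\delta+\varepsilon_0\|x\|)-\chi(x)\}.$$

Suppose that $|\langle e,x\rangle|\le t\|x\|$. Then

$$\operatorname{dist}(0,D(x))\ge\frac{\phi(d)}{\|\phi\|}\big(\delta+(\varepsilon_0-\varepsilon_1)\|x\|\big)\ge\operatorname{dist}(0,D(0))>0.$$

Since $\phi(d)/\|\phi\|\ge1/\eta'$, the vector $(\delta+(\varepsilon_0+\varepsilon_1)\|x\|)d$ belongs to $D_\eta(x)$.

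Feed these answers to the method. Neither they nor the resulting centres depend on $e$. If $e$ is uniformly distributed on the unit sphere of $d^\perp$, the spherical cap estimate [21, Lemma 2.2] gives

$$\mathbb P\big(|\langle e,x_j\rangle|>t\|x_j\|\big)\le2\exp(-(n-1)t^2/2).$$

With $c_*=t^2/2$, a union bound over $1\le j<\frac12\exp(c_*(n-1))$ provides an $e$ for which none of these events occurs. ∎

## 4. Numerical Test

Both examples violate (3), and their iterates can be computed exactly. The assumptions hold globally with $c=0$, so Theorem 1 applies from every starting point.

**Example 1:** Let $X=Y=\mathbb R$, $q(x)=\max\{x/2,x/4\}$ and $Q(u)=\{u\}$. Use the model (2) with $\xi=1/2$ and $\eta=1.1$.

**Solution:** Here $\kappa=1$ and $\sigma=\tau=1/2$. Formula (7) gives $\alpha=1/2$, and $\gamma=1.1\sqrt3/2<1$. The only step at $x$ is $d=-2(x+q(x))$. Algorithm 1 multiplies $x$ alternately by $-2$ and $-3/2$, so it diverges from every $x_0\neq0$. Algorithm 2 multiplies $x$ alternately by $-1/2$ and $-1/4$.

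**Example 2:** Let $X=\mathbb R^2$ with the maximum norm, $Y=\mathbb R$ and $\eta=1.3$. Write $t(x)=x^{(2)}-x^{(1)}$, and put

$$q(x)=\tfrac14|t(x)|,\qquad Q(u)=\{t(u)\},\qquad A(x,u)=q(x)+\tfrac32\big(u^{(1)}-x^{(1)}\big).$$

**Solution:** Here $\kappa=\nu=1/2$, $\xi=\lambda=3/2$ and $L=2$. The solutions form the line $t=0$. The shortest step at $x$ is $-\frac23(t+|t|/4)(1,1)$. Hence no relaxed or inertial method that is given shortest steps ever changes $t$.

The set $H=\mathbb B_{4\|d\|/3}(d)$ is $0$-admissible: take $w=d$ and $h=d+\frac43\|d\|z$ in (6). Therefore the grid

$$\Lambda(d)=\big\{d+\tfrac8{27}\|d\|(i,j):i,j\in\{-4,\dots,4\}\big\}$$

has type $(0,4/27,7/3)$, and Theorem 1 applies with $\gamma=26/27$. When shortest steps are returned and $t>0$, each iteration replaces $t$ by $t/81$.

**Table 1:** Iterates in Examples 1 and 2

| $k$ | Ex. 1, Algorithm 1: $x_k$ | Ex. 1, Algorithm 2: $x_k$ | Ex. 2, any step lengths: $t(x_k)$ | Ex. 2, Algorithm 2: $t(x_k)$ |
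|---|---|---|---|---|
| 0 | 1 | 1 | 1 | 1 |
| 1 | −2 | −0.5 | 1 | $1.23\times10^{-2}$ |
| 2 | 3 | 0.125 | 1 | $1.52\times10^{-4}$ |
| 3 | −6 | −0.0625 | 1 | $1.88\times10^{-6}$ |
| 4 | 9 | 0.015625 | 1 | $2.32\times10^{-8}$ |

## 5. Concluding Remarks

Theorem 1 covers point-based and proximal models together and contains the main theorem of [1]. For the fixed model (2) with $\kappa\nu,\kappa\xi<1$, the threshold for deterministic step-based methods is $\kappa N_\infty=1$ in every Banach space. For methods confined to the span of the returned steps it is $\kappa N_1=1$.

The gain over (3) comes from changing the update of the centre, and its size depends on the space. In $\ell^1$ the threshold coincides with that of (3). In infinite-dimensional Hilbert space, one explicit step length covers the whole range below the threshold. In finite dimension the restriction involving $\eta$ disappears, at a cost that can be exponential in the dimension. We have not treated the boundary cases $\kappa N_n=1$, or models that change during the iteration.

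## REFERENCES

1. "Convergence Analysis of Generalized Non-smooth Equations Using Gauss-Type Proximal Point Method" (the source paper).

2. Robinson, S.M., 1979, "Generalized equations and their solutions, part I: basic theory", Math. Programming Stud., Vol. 10, pp. 128–141.

3. Robinson, S.M., 1994, "Newton's method for a class of nonsmooth functions", Set-Valued Anal., Vol. 2, pp. 291–305.

4. Martinet, B., 1970, "Régularisation d'inéquations variationnelles par approximations successives", Rev. Française Informat. Recherche Opérationnelle, Vol. 4, pp. 154–158.

5. Aragón Artacho, F.J., Dontchev, A.L. & Geoffroy, M.H., 2007, "Convergence of the proximal point method for metrically regular mappings", ESAIM Proc., Vol. 17, pp. 1–8.

6. Dontchev, A.L. & Rockafellar, R.T., 2009, "Implicit Functions and Solution Mappings", Springer, New York.

7. Rashid, M.H., Wang, J.H. & Li, C., 2013, "Convergence analysis of Gauss-type proximal point method for metrically regular mappings", J. Nonlinear Convex Anal., Vol. 14(3), pp. 627–635.

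8. Rashid, M.H. & Yuan, Y.X., 2020, "Metrically regular mappings and its application to convergence analysis of a confined Newton-type method for nonsmooth generalized equations", Sci. China Math., Vol. 63(1), pp. 39–60.

9. Cibulka, R., Dontchev, A.L., Preininger, J., Roubal, T. & Veliov, V., 2018, "Kantorovich-type theorems for generalized equations", J. Convex Anal., Vol. 25(2), pp. 459–486.

10. Klatte, D. & Kummer, B., 2018, "Approximations and generalized Newton methods", Math. Program., Vol. 168, pp. 673–716.

11. Matsushita, S. & Xu, L., "Asymptotic convergence analysis of the proximal point algorithm for metrically regular mappings", Hiroshima University Institutional Repository, item 28451.

12. Combettes, P.L. & Pennanen, T., 2004, "Proximal methods for cohypomonotone operators", SIAM J. Control Optim., Vol. 43, pp. 731–742.

13. Evens, B., Pas, P., Latafat, P. & Patrinos, P., 2023, "Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity", arXiv:2305.03605.

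14. Alcantara, J.H., 2026, "Degenerate preconditioned proximal point algorithms as forward methods for nonmonotone inclusions", arXiv:2611.20523.

15. Ioffe, A.D., 2000, "Metric regularity and subdifferential calculus", Russian Math. Surveys, Vol. 55, pp. 501–558.

16. Blackwell, D., 1956, "An analog of the minimax theorem for vector payoffs", Pacific J. Math., Vol. 6, pp. 1–8.

17. Torczon, V., 1997, "On the convergence of pattern search algorithms", SIAM J. Optim., Vol. 7, pp. 1–25.

18. Nemirovsky, A.S. & Yudin, D.B., 1983, "Problem Complexity and Method Efficiency in Optimization", Wiley, New York.

19. Qiu, L. & Davison, E.J., 1992, "Feedback stability under simultaneous gap metric uncertainties in plant and controller", Systems Control Lett., Vol. 18, pp. 9–22.

20. Ekeland, I., 1974, "On the variational principle", J. Math. Anal. Appl., Vol. 47, pp. 324–353.

21. Ball, K., 1997, "An elementary introduction to modern convex geometry", in Flavors of Geometry, MSRI Publ., Vol. 31, pp. 1–58.
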